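# Spurious Anticipation in Additive Function-on-Function Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a response curve and a predictor curve are recorded over the same period, an additive function-on-function model can be fitted to the whole predictor or only to its past. We ask whether a better fit of the first version shows that the future of the predictor matters. The answer depends on one coefficient of the predictor's law, which also measures how far the second version can fall short of the best real-time predictor. Among stationary Gaussian predictors for which the two versions differ, the inference is valid for all responses only in the Ornstein–Uhlenbeck case. For every differentiable such predictor it fails completely: some response that depends only on the past is explained almost perfectly by the first version and not at all by the second. For predictors of Matérn type with smoothness $\nu$, this extreme occurs if and only if $\nu\ge1$, and we find the rate at which it sets in.

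## 1 Introduction

Functional data often come as pairs of curves indexed by the same clock, such as a stock and a market index over a trading day. An unrestricted function-on-function regression then uses later values of one curve to explain earlier values of the other. The historical linear model of Malfait and Ramsay (2003) avoids this by integrating over the past only; see Kneip et al. (2026) for recent theory.

Additive models are a standard way to relax linearity. They were developed for scalar responses by Müller et al. (2013) and McLean et al. (2014), and for functional responses by Scheipl et al. (2015). Prediction rates in a reproducing kernel Hilbert space (RKHS) were obtained by Wang and Ruppert (2015) in the first case and by Reimherr, Sriperumbudur and Taoufik (2018) in the second. The latter authors call their model AFFR, and they also introduce a historical version, AFFR Pre. On intraday returns AFFR usually predicts better than AFFR Pre, which they attribute to the information in future values of the predictor.

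For linear regressions this reasoning is the causality test of Sims (1972). Chamberlain (1982) gave a version based on conditional independence, and Bell et al. (1996) used additive fits in tests of Granger causality. The difficulty is that a response can depend only on the past without being additive, and future terms may then serve to approximate interactions among past values.

The closest work we know concerns linear approximation. Enqvist and Ljung (2005) characterize the inputs for which the best linear approximation of every nonlinear finite-memory system has the same memory. Their condition is that certain conditional expectations be linear, and it holds for Gaussian inputs. The Hermite expansions we use appear in the prediction of transformed Gaussian processes (Granger and Newbold, 1976; Alpay and Kipnis, 2015) and in the study of additive models (Guo and Zhang, 2022). We know of no earlier study of when the best additive approximation respects the order of time.

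This paper answers that question for stationary Gaussian predictors. In contrast with the linear case, Gaussianity gives almost no protection, and the worst behavior comes from the smooth curves usual in functional data analysis. Section 2 defines the relevant coefficient and Section 3 reduces its calculation to kernel inequalities. Section 4 states the results, and Section 5 gives an explicit example. Proofs are in the appendix.

## 2 Model and Background

Let $X$ and $Y$ be jointly measurable processes on $[0,1]$, with $X$ continuous in probability and $\mathrm E\int Y^2<\infty$. The two working models, AFFR and AFFR Pre, are
$$Y(t)=\int_0^1 g(t,s,X(s))\,ds+\varepsilon(t),\tag{1}$$
$$Y(t)=\int_0^t g(t,s,X(s))\,ds+\varepsilon(t).\tag{2}$$
Neither is assumed to be true.

Write $\|\cdot\|$ for the norm of $L^2(\mathrm P)$. Let $\mathcal A_t$ be the closed span of the square integrable variables $\phi(X(s))$, $0\le s\le t$, and let $\Pi_t$ be the orthogonal projection onto it. Put
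$$e_{\rm pre}(t)=\|Y(t)-\Pi_tY(t)\|^2,\qquad e_{\rm full}(t)=\|Y(t)-\Pi_1Y(t)\|^2 .$$
The out-of-sample errors of the penalized RKHS estimators of (1) and (2) converge to $\int e_{\rm full}$ and $\int e_{\rm pre}$ (Lemma 1). These are therefore the quantities that a large-sample comparison reports.

Let $\mathrm E_t$ denote conditional expectation given $\{X(s):0\le s\le t\}$. We call $Y(t)$ *causal* if $\mathrm E[Y(t)\mid X]=\mathrm E_tY(t)$, so that the future of $X$ is of no use in predicting it. For $0<t<1$ define the *anticipation coefficient*
$$\kappa(t)=\|(\Pi_1-\Pi_t)(\mathrm E_t-\Pi_t)\|_{op}^2\in[0,1].\tag{3}$$
It depends only on the law of $X$, and it has two interpretations.

**Proposition 1.** *The number $\kappa(t)$ is the smallest $\kappa\in[0,1]$ such that*
$$e_{\rm pre}(t)-e_{\rm full}(t)\le\kappa\, e_{\rm pre}(t)\quad\text{for every causal }Y(t).\tag{4}$$
*It is also the smallest $\kappa\in[0,1]$ such that*
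$$(1-\kappa)\|Z-\Pi_tZ\|^2\le\|Z-\mathrm E_tZ\|^2\quad\text{for every }Z\in\mathcal A_1.\tag{5}$$

*Proof.* Both $P=\Pi_1-\Pi_t$ and $Q=\mathrm E_t-\Pi_t$ are orthogonal projections. For causal $Y(t)$, the left side of (4) is $\|PY(t)\|^2=\|PQY(t)\|^2$. Also $e_{\rm pre}(t)\ge\|QY(t)\|^2$, with equality on the range of $Q$. For $Z\in\mathcal A_1$ we have $Z-\Pi_tZ=PZ$ and $\|Z-\mathrm E_tZ\|^2=\|PZ\|^2-\|QPZ\|^2$. Finally, $\|PQ\|_{op}=\|QP\|_{op}$. ∎

By (4), $\kappa(t)$ is the supremum of the partial $R^2$ that the future can earn when it is irrelevant. By (5), if AFFR is true, then $1/(1-\kappa(t))$ is the worst-case ratio of the excess risk of AFFR Pre to that of the best predictor based on the past.

If $X$ is any Markov process, then $\mathrm E_t\phi(X(u))$ is a function of $X(t)$ for $u>t$. Hence $\mathrm E_t=\Pi_t$ on $\mathcal A_1$, and $\kappa(t)=0$.

## 3 Computation

From now on $X$ is the restriction of a stationary Gaussian process on $\mathbb R$ with mean zero, variance one and continuous correlation function $\rho$. Let $H_k$ be the orthonormal Hermite polynomials. Then
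$$\mathrm E[H_j(X(s))H_k(X(s'))]=1_{j=k}\,\rho(s-s')^k .$$
The projections $\Pi_t$ and $\mathrm E_t$ preserve each Wiener chaos (see Janson, 1997). Thus $\kappa(t)=\sup_k\kappa_k(t)$, where $\kappa_k(t)$ is the smallest constant in (5) for $Z$ in the span of the $H_k(X(s))$, $s\in[0,1]$. Gaussian conditional means are linear, so $\kappa_1=0$. This is why the problem does not arise for linear models.

Let $\|\cdot\|_k$ be the norm of the RKHS on $[0,b]$ with kernel $\rho(s-s')^k$, where $b=1$ unless stated otherwise. Equivalently, $\|F\|_k$ is the least norm of a variable $W$ in the $k$th chaos with $F(s)=\mathrm E[WH_k(X(s))]$ on $[0,b]$. Write $\rho_u=\rho(\cdot-u)$ for $u\in[0,b]$, so that $\|\rho_u^k\|_k=1$.

We use three bounds. The first is the product inequality of Aronszajn (1950),
$$\|FG\|_{j+k}\le\|F\|_j\|G\|_k.\tag{6}$$

The second is a form of the maximal correlation inequality of Dembo et al. (2001):
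$$\|f\rho_u^{k-1}\|_k^2\le f(u)^2+\|f\|_1^2/k.\tag{7}$$
To see this, represent $f$ by $f(u)X(u)+\eta$, where $\eta$ is Gaussian, independent of $X(u)$, and $\|\eta\|\le\|f\|_1$. Gaussian integration by parts shows that $f(u)H_k(X(u))+k^{-1/2}\eta H_{k-1}(X(u))$ represents $f\rho_u^{k-1}$.

For the third, suppose that $\rho^k$ agrees on $[-b,b]$ with the characteristic function of a measure that dominates $r(\omega)\,d\omega$. The Cauchy–Schwarz inequality, applied to finite sums $\sum a_jF(s_j)$, gives
$$\|F\|_k^2\le\int\frac{|\gamma(\omega)|^2}{r(\omega)}\,d\omega\qquad\text{if }F(s)=\int e^{i\omega s}\gamma(\omega)\,d\omega.\tag{8}$$

These norms control $\kappa_k$ as follows. Let $u=t+h\le b$ and
$$d(t,h)=\|X(t+h)-\mathrm E_tX(t+h)\| .$$
For $Z=H_k(X(u))$ we have $\|Z-\mathrm E_tZ\|^2=1-(1-d^2)^k\le kd^2$. If $F$ vanishes on $[0,t]$, its representer is orthogonal to $\mathcal A_t$, and so $|F(u)|\le\|F\|_k\|Z-\Pi_tZ\|$. By (5),
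$$1-\kappa_k(t)\le k\,d(t,h)^2\,\frac{\|F\|_k^2}{F(u)^2}\qquad\text{whenever }F=0\text{ on }[0,t],\ F(u)\ne0.\tag{9}$$

### 3.1 Alternative Domains

Reimherr et al. also allow $[0,t]$ in (2) to be replaced by a general window. For any nonempty $A\subset[0,1]$, we define $\Pi_A$, $\mathrm E_A$, $\kappa(A)$ and $\kappa_k(A)$ by making that replacement. Proposition 1 is unchanged. The coefficients are also unchanged by one-to-one transformations of the individual values $X(s)$, so our results extend to the corresponding Gaussian copula predictors.

## 4 Asymptotic Theory

Let $I=\{t\in(0,1):\mathcal A_t\ne\mathcal A_1\}$. This set is empty or an interval starting at zero. Outside $I$ the two models have the same limiting fit for every response, and there is nothing to compare.

**Assumption 1.** Condition (i) is always in force. Conditions (ii) and (iii) are used only where stated.

(i) $X$ is stationary and Gaussian, with mean zero, variance one and continuous correlation function $\rho$.

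(ii) $X$ is differentiable in mean square.

(iii) $\rho(s)=\int e^{i\omega s}p(\omega)\,d\omega$, where $p(\omega)\asymp(1+|\omega|)^{-1-2\nu}$ on $\mathbb R$ for some $\nu>0$.

**Theorem 1.** *Let Assumption 1(i) hold.*

*(a) For each $t\in I$, $\kappa(t)=0$ if and only if $\rho(s)=e^{-\alpha s}$ on $[0,1]$ for some $\alpha>0$.*

*(b) If Assumption 1(ii) also holds, then $\kappa(t)=1$ for almost every $t\in I$.*

**Theorem 2.** *Let Assumptions 1(i) and 1(iii) hold. For $k\ge2$ put*
$$\epsilon_k=\begin{cases}1,&\nu<1,\\ 1/\log k,&\nu=1,\\ k^{1-\nu},&\nu>1.\end{cases}$$
*Then $I=(0,1)$, and there are constants $c,C>0$, depending only on $p$, with the following properties.*

*(a) $1-\kappa_k(A)\ge c\,\epsilon_k$ for every window $A$ and every $k\ge2$.*

*(b) If $\nu\ge1$ and $0<t<1$, then $1-\kappa_k(t)\le C\epsilon_k\log^{2\nu}(1/\epsilon_k)$ for all large $k$.*

*In particular, $\sup_A\kappa(A)<1$ if $\nu<1$, while $\kappa(t)=1$ for every $t\in(0,1)$ if $\nu\ge1$.*

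**Corollary 1.** *Suppose that Assumption 1(ii) holds, or that Assumption 1(iii) holds with $\nu\ge1$. For every $\epsilon>0$ there is a functional response $Y$ such that, for almost every $t\in I$, $Y(t)$ is a function of $\{X(s):0\le s\le t\}$ and*
$$e_{\rm pre}(t)=\operatorname{Var}Y(t)=1,\qquad e_{\rm full}(t)<\epsilon .$$

Theorem 1 needs no spectral density and no rate of decay. Its part (b) is a zero–one law: for a differentiable predictor, at almost every time, either the two models coincide or their comparison can be entirely misleading. The first case occurs for the squared exponential correlation, where all functions in the spaces of Section 3 are analytic. Assumption 1(iii) covers the Matérn family. Within that family, $\kappa=0$ for $\nu=1/2$, $0<\kappa<1$ for all other $\nu<1$, and $\kappa=1$ for $\nu\ge1$.

The results also apply when AFFR is true. If $\nu<1$, the excess risk of AFFR Pre is within a constant factor of the best possible in real time, uniformly over $g$ and over windows. If $\nu\ge1$, approximate the response in Corollary 1 by a signal of the form (1). That signal is almost perfectly predictable in real time, yet AFFR Pre captures almost none of it.

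The proofs compare two horizons. The variable $H_k(X(t+h))$ is predictable from the past when $k\,d(t,h)^2$ is small. It loses its correlation with each individual past value once $k(1-\rho(h))$ is large. For a differentiable process $d(t,h)=o(h)$, so both can happen together. The main task is to show that no combination of individual past values recovers the information. For rough processes the two horizons are comparable, and we bound the unpredictable part from below by splitting off an independent high-frequency component of $X$.

## 5 Application to a Matérn Design

The simulations of Reimherr et al. use a Matérn predictor with $\nu=5/2$. For this design the effect is produced by an explicit function of the current level and slope. Given a small $h>0$, put $k=\lceil h^{-3}\rceil$ and
$$Y(t)=H_k(V(t)),\qquad V(t)=\frac{X(t)+hX'(t)}{\|X(t)+hX'(t)\|}.$$
This response is causal, with mean zero and variance one.

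Since $X$ is twice differentiable in mean square, $\|V(t)-X(t+h)\|=O(h^2)$. Therefore
$$\|Y(t)-H_k(X(t+h))\|^2=2-2(1-O(h^4))^k=O(h),$$
and $e_{\rm full}(t)=O(h)$ for $t\le1-h$.

On the other hand, $\|\Pi_tH_k(X(t+h))\|$ is the norm $\|\rho(\cdot-t-h)^k\|_k$ with $b=t$. Multiply this function by a smooth cutoff that equals one on $[0,t]$, vanishes outside $[-h/2,t+h/2]$, and has $j$th derivative $O(h^{-j})$. Lemma 4(b) shows that the spectral density of $\rho^k$ is at least $ck^{-2}(1+|\omega|)^{-6}$. By (8), the norm is at most $Ck$ times the third-order Sobolev norm of the product. This is at most a fixed power of $k$ times $\rho(h/2)^{k-3}\le e^{-c/h}$. Hence $\|\Pi_tY(t)\|^2=O(h)$.

The limiting out-of-sample $R^2$, integrated over $t$, is thus $1-O(h)$ for AFFR and $O(h)$ for AFFR Pre.

## 6 Conclusions and Future Work

A gap between AFFR and AFFR Pre shows that the future is informative when the partial $R^2$ exceeds $\kappa(t)$, and no smaller threshold is valid for all responses. For a Markov predictor the threshold is zero. The interpretation given by Reimherr et al. is therefore justified, at the population level, if the market index is modeled as Markov. For a differentiable stationary Gaussian predictor no gap is large enough, unless the response is restricted further.

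Several questions remain. We have not found the value of $\kappa$ for non-Markov predictors with $\nu<1$, and the bounds in Theorem 2 differ by a power of $\log(1/\epsilon_k)$. We do not know whether exceptional times can occur in Theorem 1(b). Our extreme examples have high Hermite degree, as Theorem 2(a) shows they must for Matérn predictors, so the sample sizes at which the effect becomes visible are also of interest.

## Appendix

Let $\mathcal L_A$ be the closed linear span of $\{X(s):s\in A\}$ for $A\subset\mathbb R$, and write $\mathcal L_t=\mathcal L_{[0,t]}$. Let $U_\tau$ be the unitary shift on $\mathcal L_{\mathbb R}$, given by $U_\tau X(s)=X(s+\tau)$. The constants $c$ and $C$ may change from line to line.

Call $t$ *deterministic* if $\mathcal L_t=\mathcal L_{\mathbb R}$. If $\mathcal L_{t+h}=\mathcal L_t$ for some $h>0$, then repeated shifts and the reflection $s\mapsto t-s$ show that $t$ is deterministic. At a deterministic $t$, the right side of (5) is always zero, so $\kappa(t)=1$ if $t\in I$. It suffices to prove Theorem 1 at nondeterministic times.

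### A.1 Proof of Theorem 1: The Case $\kappa=0$

An exponential correlation makes $X$ Markov on $[0,1]$, so $\kappa=0$. Conversely, let $t$ be nondeterministic with $\kappa(t)=0$. Then $\mathrm E_t=\Pi_t$ on $\mathcal A_1$.

Fix $u\in[t,1]$ and put $\xi=\mathrm E_tX(u)$. The variable
$$\xi^2-\mathrm E\xi^2=\mathrm E_t[X(u)^2-1]$$
is a limit of sums $\sum a_j(X(s_j)^2-1)$ with $s_j\in[0,t]$. Use Lemma 2 with $b=t$. For $z\in\mathbb C$, let $\zeta_z$ be the element of the complexified $\mathcal L_t$ with $\mathrm E[\zeta\zeta_z]=m_\zeta(z)$ for all $\zeta\in\mathcal L_t$. Multiplying by $\zeta_z\zeta_{z'}$ and taking expectations gives
$$m_\xi(z)m_\xi(z')=\lim\sum a_je^{(z+z')s_j}.$$
Hence $m_\xi(z)m_\xi(z')=m_\xi(0)m_\xi(z+z')$.

The function $c(u)=m_\xi(0)$ is real and continuous, with $c(t)=1$. Let $u^*$ be its first zero, or $u^*=1$ if it has none. For $t\le u<u^*$ we have $m_\xi(z)=c(u)e^{a(u)z}$, where $a(u)=m_\xi'(0)/m_\xi(0)$ is real and continuous, and $a(t)=t$. Lemma 2 gives $a(u)\le t$ and $\xi=c(u)X(a(u))$. Thus
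$$\rho(u-s)=c(u)\rho(a(u)-s),\qquad 0\le s\le t.\tag{10}$$

Suppose $0<a(u)<t$. By Lemma 2 the variables $X(s)$, $s\in[0,t]$, are distinct. So (10) shows that $u-a(u)$ is the unique maximizer of $\rho$ on $[u-t,u]$, and it is an interior point. For $u'$ near $u$, the maximizers for $u$ and $u'$ lie in both intervals and must coincide. Therefore $a$ is strictly increasing on every interval on which $0<a<t$. A continuous function with this property cannot move down from its initial value $t$, so $a\equiv t$.

Now (10) reads $\rho(h+y)=\rho(h)\rho(y)$ for $0\le y\le t$ and $0\le h<u^*-t$. By continuity, $\rho(s)=e^{-\alpha s}$ on $[0,u^*]$. Then $c(u^*)=\rho(u^*-t)>0$, which forces $u^*=1$. Finally, $\alpha>0$ because $t$ is nondeterministic. ∎

### A.2 Proof of Theorem 1: Differentiable Predictors

Fix a nondeterministic $b\in(0,1)$ and take all RKHS norms on $[0,b]$. It is enough to prove that $\kappa(t)=1$ for almost every $t<b$. Let
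$$\mu(h)=\sup_{|s|\le h}\|X'(s)-X'(0)\|.$$
This function is bounded, and $\mu(h)\to0$ as $h\to0$. Since $X'(t)\in\mathcal L_t$, we have $d(t,h)\le h\mu(h)$. By stationarity, $d(t,h)$ is nonincreasing in $t$.

**1. Choice of scales.** Choose $h_j>0$ with $\sum h_j<\infty$ and $d(b,h_j)>0$. For $h=h_j$, call $t>0$ bad if
$$d(t,h)-d(t+l,h)>\mu(h)\,l\quad\text{for some }l>0 .$$
Disjoint intervals $[t,t+l]$ with this property have total length at most $h$. By Vitali's covering lemma, the bad set has outer measure at most $5h$. By the Borel–Cantelli lemma, almost every $t<b$ is bad for only finitely many $j$.

Fix such a $t$ and let $j\to\infty$. Put
$$u=t+h,\qquad d=d(t,h),\qquad\delta=\mu(h)^{1/2},\qquad\ell=d/\delta,\qquad k=\lceil\ell^{-2}\rceil .$$
For large $j$ we have $u<b$, $0<\ell\le h$, and
$$d(t+\ell,h)\ge d-\delta^2\ell=(1-\delta)d.\tag{11}$$

**2. The innovation changes little under short shifts.** Let $\eta=(X(u)-\mathrm E_tX(u))/d$ and $f(s)=\mathrm E[\eta X(s)]$. Then $f=0$ on $[0,t]$, $f(u)=d$, and
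$$|f'(s)|=|\mathrm E[\eta(X'(s)-X'(t))]|\le\mu(|s-t|).\tag{12}$$

Let $\tilde\eta$ be the normalized residual of $X(u)$ after projection on $\mathcal L_{[-\ell,t]}$. Then $\mathrm E[\tilde\eta X(u)]=d(t+\ell,h)$, and (12) also holds with $\tilde\eta$ in place of $\eta$. For $0\le\tau\le\ell$, the variable $U_{-\tau}\mathrm E_tX(u)$ lies in $\mathcal L_{[-\ell,t]}$. Hence (11) gives
$$\mathrm E[\tilde\eta\,U_{-\tau}\eta]=\frac{\mathrm E[\tilde\eta X(u-\tau)]}{d}\ge\frac{(1-\delta)d-\ell\mu(h)}{d}=1-2\delta .$$
So $\|U_{-\tau}\eta-\tilde\eta\|\le2\sqrt\delta$ for these $\tau$, including $\tau=0$. Splitting a general shift into steps of length at most $\ell$ yields
$$\|U_\tau\eta-\eta\|\le4\sqrt\delta\,(1+|\tau|/\ell),\qquad\tau\in\mathbb R.\tag{13}$$

**3. Low and high frequencies.** Fix a real even Schwartz function $\beta$ with $\int\beta=1$, $\beta(0)\neq0$, and Fourier transform supported in $[-1,1]$. Define
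$$f_0(s)=\int f(s+\ell y)\beta(y)\,dy,\qquad f_1=f-f_0,\qquad B(s)=\beta((s-u)/\ell).$$
The function $f(\cdot+\tau)$ is represented by $U_{-\tau}\eta$, so (13) gives $\|f_1\|_1\le C\sqrt\delta$.

By (12),
$$\ell^{-1}|f(u+\ell x)|\le\delta+|x|\,\mu(h+h|x|).$$
The right side tends to zero for each $x$ and is at most $C(1+|x|)$. By dominated convergence, $\ell^{-1}|f_0(u+\ell x)|$ has the same two properties. Consequently
$$f_1(u)=o(\ell),\qquad\int(f_0B)^2=o(\ell^3).$$
Now (7) gives $\|f_1\rho_u^{k-1}\|_k=o(\ell)$. The Fourier transforms of $B$ and $f_0B$ are supported in $[-2/\ell,2/\ell]$. Lemma 3 therefore gives $\|B\|_k=O(1)$ and $\|f_0B\|_{k+1}=o(\ell)$.

**4. The test function.** Let $F=f\rho_u^{k-1}B$. It vanishes on $[0,t]$, and $F(u)=d\,\beta(0)$. By (6),
$$\|F\|_{2k}\le\|f_0B\|_{k+1}\|\rho_u^{k-1}\|_{k-1}+\|f_1\rho_u^{k-1}\|_k\|B\|_k=o(\ell).$$
Then (9) yields
$$1-\kappa(t)\le 2k\,\|F\|_{2k}^2/\beta(0)^2\to0 .\qquad∎$$

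### A.3 Proof of Theorem 2: Lower Bound

By (8), every smooth function supported in $(t,1)$ has finite norm $\|\cdot\|_1$. Thus $\mathcal L_t\ne\mathcal L_1$, and $I=(0,1)$.

From here on, let $\ell=\ell_k$ equal $k^{-1/(2\nu)}$, $(k\log k)^{-1/2}$ or $k^{-1/2}$, according as $\nu<1$, $\nu=1$ or $\nu>1$. Then $\ell\le1$ and $\epsilon_k=k\ell^{2\nu}$. Put
$$w(\omega)=(\ell^{-1}+|\omega|)^{-1-2\nu},\qquad q=p-c_0w,$$
with $c_0$ from Lemma 4.

Take a finite sum $Z=\sum a_jH_k(X(s_j))$ and write $\hat a(\omega)=\sum a_je^{i\omega s_j}$. For a weight $r$ let
$$D(r)=\inf_T\int|\hat a-T|^2\,r,$$
where $T$ ranges over finite complex combinations of $e^{i\omega s}$, $s\in A$. The process $H_k(X(\cdot))$ has spectral density $p^{*k}$, the $k$-fold convolution of $p$. So Lemma 4(b) gives
$$\|Z-\Pi_AZ\|^2=D(p^{*k})\le C\ell^{-2\nu}D(w).\tag{14}$$

Realize $X$ as $X_1+X_2$, where the summands are independent stationary Gaussian processes with spectral densities $c_0w$ and $q$. Let $\tilde X_1$ be the residual of $X_1$ after projection on its values in $A$. Let $R$ be the covariance kernel of $\tilde X_1$, and let $K$ be that of $X_2$. Then $\rho-R-K$ is a positive semidefinite kernel.

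The $\sigma$-field $\mathcal G$ generated by $X_2$ and $\{X_1(s):s\in A\}$ contains that generated by $\{X(s):s\in A\}$. Resampling $\tilde X_1$ gives a copy of $X$ that is conditionally independent of $X$ given $\mathcal G$ and has cross-covariance $\rho-R$ with it. Hence
$$\begin{aligned}\|Z-\mathrm E_AZ\|^2&\ge\mathrm E\operatorname{Var}(Z\mid\mathcal G)=\sum_{i,j}a_ia_j\,[\rho^k-(\rho-R)^k](s_i,s_j)\\&\ge k\sum_{i,j}a_ia_j\,[RK^{k-1}](s_i,s_j).\end{aligned}$$
For the last step, expand in $R$, $K$ and $\rho-R-K$. Every omitted term is a product of positive semidefinite kernels.

The spectral density of $K^{k-1}$ is $q^{*(k-1)}$, and the class of sums $T$ is invariant under translation in $\omega$. The last expression therefore equals
$$k\int\mathrm E\Big|\sum_j a_je^{i\theta s_j}\tilde X_1(s_j)\Big|^2q^{*(k-1)}(\theta)\,d\theta=kc_0\int D(w(\cdot-\theta))\,q^{*(k-1)}(\theta)\,d\theta .$$
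For $|\theta|\le C/\ell$ we have $w(\cdot-\theta)\ge cw$. Lemma 4(a) and (14) now give
$$\|Z-\mathrm E_AZ\|^2\ge ckD(w)\ge c\,\epsilon_k\|Z-\Pi_AZ\|^2.\qquad∎$$

### A.4 Proof of Theorem 2: Upper Bound

Let $\nu\ge1$, and fix an integer $N>\nu$. If $Nh\le t$, the $N$th backward difference of $X$ at $t+h$ with step $h$ gives
$$d(t,h)^2\le\int|1-e^{-i\omega h}|^{2N}p(\omega)\,d\omega\le Ch^{2\nu}.$$
By Lemma 4 there is $c_1>0$ such that, for large $k$,
$$p^{*k}(x/\ell)\ge c\ell\,\big\{1_{|x|\le c_1}+\epsilon_k(1+|x|)^{-1-2\nu}\big\}.$$

Put $j=\lceil\log(1/\epsilon_k)\rceil$ and $M=2e/c_1$. Consider the probability density proportional to $(\sin(Mx)/(Mx))^{2j}$. Its normalizing factor is $O(\sqrt j)$, and its characteristic function vanishes outside $(-2jM,2jM)$. Let $\gamma$ be its convolution with the uniform density on $[-c_1/2,c_1/2]$. Then $\gamma\le1/c_1$, and
$$\gamma(x)\le C\sqrt j\,(e|x|/c_1)^{-2j}\quad\text{for }|x|>c_1.$$

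Take $h=2jM\ell$, which tends to zero, and set $u=t+h$. The function
$$F(s)=\int e^{ix(s-u)/\ell}\gamma(x)\,dx$$
vanishes for $s\le t$ and has $F(u)=1$. By (8),
$$\|F\|_k^2\le C(1+je^{-4j}/\epsilon_k)\le C .$$
Thus (9) gives $1-\kappa_k(t)\le Ckh^{2\nu}\le C\epsilon_kj^{2\nu}$. ∎

### A.5 Proof of Corollary 1

We may take $\epsilon<1$. Write $P_t=\Pi_1-\Pi_t$ and $Q_t=\mathrm E_t-\Pi_t$. Let $W_1,W_2,\dots$ be dense among the square integrable functionals of $X$. The maps $t\mapsto\Pi_tW$ and $t\mapsto\mathrm E_tW$ are measurable, because increasing families of projections give at most countably many discontinuities.

For almost every $t\in I$ we have $\kappa(t)=1$. For such $t$ there is a first index $j$ with $\|P_tQ_tW_j\|^2>(1-\epsilon)\|Q_tW_j\|^2$. Put $Y(t)=Q_tW_j/\|Q_tW_j\|$, and put $Y(t)=0$ when no such index exists. This defines an element of $L^2([0,1];L^2(\mathrm P))$. A jointly measurable version has the stated properties. ∎

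### A.6 Auxiliary Lemmas

The methods behind these four lemmas are classical. Lemma 1 is the usual consistency argument for ridge regression, and it covers the Gaussian and exponential kernels used by Reimherr et al. Lemma 2 is a version of Krein's alternative for prediction from a finite interval (see Dym and McKean, 1976). Lemma 4 uses the truncation method of Fuk and Nagaev (1971).

**Lemma 1.** *Let $\mathbb K$ be an RKHS with a bounded continuous kernel, dense in $C_0([0,1]^2\times\mathbb R)$. Given $n$ independent copies of $(X,Y)$, fit (1) or (2) by minimizing the average integrated squared error plus $\lambda\|g\|_{\mathbb K}^2$. If $\lambda\to0$ and $n\lambda^2\to\infty$, the out-of-sample errors converge in probability to $\int e_{\rm full}$ and $\int e_{\rm pre}$, respectively.*

**Lemma 2.** *Let $b$ be nondeterministic. The assignment $X(s)\mapsto e^{zs}$ extends to a linear map $\zeta\mapsto m_\zeta$ from the complexified $\mathcal L_b$ to entire functions. On each compact set, $|m_\zeta|\le C\|\zeta\|$. If $m_\zeta(z)=ce^{az}$ with $c\ne0$ and $a$ real, then $\zeta=cX(a)$ and $a\le b$.*

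**Lemma 3.** *Let Assumption 1(ii) hold, and let $b$ be nondeterministic. There is $C$ such that, for all large $k$, every real $F\in L^2(\mathbb R)$ with Fourier transform supported in $[-2\sqrt k,2\sqrt k]$ satisfies $\|F\|_k^2\le C\sqrt k\int F^2$.*

**Lemma 4.** *Let Assumption 1(iii) hold, and let $\ell$ and $w$ be as in Section A.3. There are $c_0,c,C>0$ such that, for $k\ge2$:*

*(a) $q=p-c_0w$ is nonnegative, and $q^{*(k-1)}$ has mass at least $1/2$ on $[-C/\ell,C/\ell]$;*

*(b) $ckw\le p^{*k}\le C\ell^{-2\nu}w$;*

*(c) $p^{*k}\ge c\ell$ on $[-c/\ell,c/\ell]$ if $k$ is large.*

#### Proof of Lemma 1

We treat (2), as the argument for (1) is the same. Let $(Sg)(t)=\int_0^tg(t,s,X(s))\,ds$. The operators $S:\mathbb K\to L^2[0,1]$ are uniformly bounded. If $g_\lambda$ minimizes the population criterion, then
$$\Big(\frac1n\sum S_i^*S_i+\lambda\Big)(\hat g-g_\lambda)=\frac1n\sum S_i^*(Y_i-S_ig_\lambda)-\lambda g_\lambda .$$
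The right side is a centered average. Its terms have bounded second moments, since the risk of $g_\lambda$ is at most that of zero. So $\|\hat g-g_\lambda\|_{\mathbb K}=O_p(\lambda^{-1}n^{-1/2})$. The risk of $g_\lambda$ tends to the infimum over $\mathbb K$.

To identify this infimum, note that $(Sg)(t)\in\mathcal A_t$. Conversely, let $W\in L^2(dt\times\mathrm P)$ be orthogonal to every $Sg$. By density, we may take $g=a(t,s)\phi(x)$ with $a$ continuous and $\phi\in C_0(\mathbb R)$. Then $\mathrm E[W(t)\phi(X(s))]=0$ for almost all $s<t$. Continuity in $s$ and separability of $C_0$ give $W(t)\perp\mathcal A_t$ for almost every $t$. Hence the infimum is $\int e_{\rm pre}$. ∎

#### Proof of Lemma 2

For any $h>0$, choose a unit vector $\eta\in\mathcal L_{b+h}$ orthogonal to $\mathcal L_b$. Put $f(s)=\mathrm E[\eta X(s)]$ and $L(z)=\int_b^\infty e^{-zs}f(s)\,ds$ for $\operatorname{Re}z>0$. Then $L\not\equiv0$ and $|L(z)|\le1/\operatorname{Re}z$.

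For $\zeta=\sum a_jX(s_j)$ with $s_j\in[0,b]$, set $m_\zeta(z)=\sum a_je^{zs_j}$. Since $f=0$ on $[0,b]$,
$$\int_0^\infty e^{-z\tau}\,\mathrm E[\eta\,U_\tau\zeta]\,d\tau=L(z)m_\zeta(z).\tag{15}$$
If $\|\zeta\|\le1$, it follows that
$$\log|m_\zeta(z)|\le-\log\operatorname{Re}z-\log|L(z)|.$$

The right side is area integrable on bounded subsets of the half-plane. Indeed, substitute $z=(1+v)/(1-v)$ with $|v|<1$. Then $\log\operatorname{Re}z$ is integrable on the disc. The subharmonic function $\log|L|$ has an integrable positive part and nondecreasing circle means, so it is integrable too.

The reflection $s\mapsto b-s$ preserves $\|\zeta\|$ and turns $m_\zeta(z)$ into $e^{bz}m_\zeta(-z)$. This gives a similar majorant on the left half-plane. The sub-mean-value inequality for $\log|m_\zeta|$ on unit discs now bounds $m_\zeta$ on compact sets, uniformly over $\|\zeta\|\le1$. So the map is well defined and extends by continuity, as does (15).

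Passing to the limit also shows that $\omega\mapsto m_\zeta(i\omega)$ is the spectral representation of $\zeta$. Thus $m_\zeta(z)=ce^{az}$ implies $\zeta=cX(a)$. If $a>b$, take $h=a-b$ above. Then (15) gives $\int_b^ae^{-zs}f(s)\,ds=0$ for all $z$, so $\eta\perp\mathcal L_a$, a contradiction. ∎

#### Proof of Lemma 3

We use two theorems. A continuous positive definite function on $(-b,b)$ is the restriction of the Fourier transform of a finite positive measure (Krein, 1940). The central limit theorem holds in total variation for any law with finite variance and a nonzero absolutely continuous part (Prokhorov, 1952).

Average the bound $|m_\zeta(i\theta)|^2\le C\|\zeta\|^2$ over $|\theta|\le1$. This shows that $\rho(s)-c\sin(s)/s$ is positive definite on $(-b,b)$ for some $c>0$. By Krein's theorem, $\rho$ agrees on $[-b,b]$ with the characteristic function of a symmetric law $\sigma$ that has a uniform component. Its variance is finite because $\rho$ is twice differentiable at zero.

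Rescale $\sigma^{*\lfloor k/2\rfloor}$ and $\sigma^{*\lceil k/2\rceil}$ by $\sqrt k$. By Prokhorov's theorem, both converge in total variation to a normal law, with density $\varphi$, say. The densities of their absolutely continuous parts, truncated above at $\varphi$, converge to $\varphi$ in $L^2$. The convolution of these truncated densities therefore converges uniformly to $\varphi*\varphi$. Hence $\sigma^{*k}\ge ck^{-1/2}\,d\omega$ on $[-2\sqrt k,2\sqrt k]$ for large $k$. Apply (8) and Plancherel's identity. ∎

#### Proof of Lemma 4

For $0<s\le1$, let $\Psi(s)$ equal $s^{2\nu}$, $s^2\log(e/s)$ or $s^2$, according as $\nu<1$, $\nu=1$ or $\nu>1$. Direct integration gives
$$1-\rho(s)\asymp\int\min(1,s^2\omega^2)\,p(\omega)\,d\omega\asymp\Psi(s).$$
Moreover, $k\Psi(\ell)\asymp1$, and $\Psi(s)/s^{\nu_0}$ is increasing for $\nu_0=\min(\nu,1)$. Therefore
$$k\int\min(1,\omega^2/y^2)\,p(\omega)\,d\omega\le C(\ell y)^{-\nu_0},\qquad y\ge1/\ell.\tag{16}$$

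*Part (a) and the lower bound in (b).* Since $p$ is even, truncation, Chebyshev's inequality and (16) show that $p^{*(k-1)}$ has mass at most $1/4$ outside $[-C/\ell,C/\ell]$ for large $C$. Also $w\le Cp$, and $k\int w=\epsilon_k/\nu$ is bounded. For small $c_0$ we thus have $0\le q\le p$ and $\int q^{*(k-1)}\ge3/4$. This proves (a). It follows that
$$p^{*k}\ge kc_0\,w*q^{*(k-1)}\ge ckw .$$

*Part (c).* Choose $s_0\le1$ with $\rho>0$ on $[0,s_0]$. We have $\rho\in L^2$ and $\sup_{|s|\ge s_0}|\rho(s)|<1$. Fourier inversion gives, uniformly in $\omega$,
$$2\pi p^{*k}(\omega)=\ell\int_{|x|\le s_0/\ell}\rho(\ell x)^k\cos(\ell\omega x)\,dx+O(e^{-ck}).$$
In this integral $0<\rho(\ell x)^k\le\exp(-c|x|^{\nu_0})$ for $|x|\ge1$. For large $k$, we also have $\rho(\ell x)^k\ge c$ when $|x|\le1$. This proves (c), and it shows that $p^{*k}\le C\ell$.

*The upper bound in (b).* Let $\omega>0$ and $y=\nu_0\omega/(2+4\nu)$. The bound $p^{*k}\le C\ell$ suffices if $y\le1/\ell$. Otherwise put $\bar p=p1_{[-y,y]}$. Then
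$$p^{*k}\le\bar p^{*k}+k(p-\bar p)*p^{*(k-1)}.$$
The second term is at most $Cky^{-1-2\nu}\le C\ell^{-2\nu}w(\omega)$.

For the first term, define $\theta$ by $e^{\theta y}=(\ell y)^{\nu_0}$. By symmetry and (16),
$$\int e^{\theta x}\bar p(x)\,dx\le1+e^{\theta y}\int\min(1,x^2/y^2)\,p(x)\,dx\le1+C/k .$$
Split the $k$ summands into groups of sizes $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$. If the total is $\omega$, one group has sum at least $\omega/2$, and the other has density at most $C\ell$. The exponential Markov inequality gives
$$\bar p^{*k}(\omega)\le C\ell\,e^{-\theta\omega/2}=C\ell(\ell y)^{-1-2\nu}\le C\ell^{-2\nu}w(\omega).\qquad∎$$

## References

Alpay, D. and Kipnis, A. (2015). Wiener chaos approach to optimal prediction. *Numer. Funct. Anal. Optim.* 36. arXiv:1411.3032.

Aronszajn, N. (1950). Theory of reproducing kernels. *Trans. Amer. Math. Soc.* 68.

Bell, D., Kay, J. and Malley, J. (1996). A non-parametric approach to non-linear causality testing. *Econom. Lett.* 51.

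Chamberlain, G. (1982). The general equivalence of Granger and Sims causality. *Econometrica* 50.

Dembo, A., Kagan, A. and Shepp, L. A. (2001). Remarks on the maximum correlation coefficient. *Bernoulli* 7.

Dym, H. and McKean, H. P. (1976). *Gaussian Processes, Function Theory, and the Inverse Spectral Problem.* Academic Press.

Enqvist, M. and Ljung, L. (2005). Linear approximations of nonlinear FIR systems for separable input processes. *Automatica* 41.

Fuk, D. Kh. and Nagaev, S. V. (1971). Probability inequalities for sums of independent random variables. *Theory Probab. Appl.* 16.

Granger, C. W. J. and Newbold, P. (1976). Forecasting transformed series. *J. R. Stat. Soc. B* 38.

Guo, Z. and Zhang, C.-H. (2022). Extreme eigenvalues of nonlinear correlation matrices with applications to additive models. *Stochastic Process. Appl.* 150. arXiv:1904.12897.

Janson, S. (1997). *Gaussian Hilbert Spaces.* Cambridge University Press.

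Kneip, A., Liebl, D. and Otto, S. (2026). Combining concurrent and historical functional linear regression. arXiv:2608.19874.

Krein, M. G. (1940). Sur le problème du prolongement des fonctions hermitiennes positives et continues. *Dokl. Akad. Nauk SSSR* 26.

Malfait, N. and Ramsay, J. O. (2003). The historical functional linear model. *Canad. J. Statist.* 31.

McLean, M. W., Hooker, G., Staicu, A.-M., Scheipl, F. and Ruppert, D. (2014). Functional generalized additive models. *J. Comput. Graph. Statist.* 23.

Müller, H.-G., Wu, Y. and Yao, F. (2013). Continuously additive models for nonlinear functional regression. *Biometrika* 100.

Prokhorov, Yu. V. (1952). A local theorem for densities. *Dokl. Akad. Nauk SSSR* 83.

Reimherr, M., Sriperumbudur, B. and Taoufik, B. (2018). Optimal prediction for additive function-on-function regression. *Electron. J. Stat.* 12. arXiv:1708.03372.

Scheipl, F., Staicu, A.-M. and Greven, S. (2015). Functional additive mixed models. *J. Comput. Graph. Statist.* 24.

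Sims, C. A. (1972). Money, income, and causality. *Amer. Econ. Rev.* 62.

Wang, X. and Ruppert, D. (2015). Optimal prediction in an additive functional model. *Statist. Sinica* 25. arXiv:1301.4954.
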